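# Minimax rates for empirical Bayes shrinkage of curves with independent components

Claude

*Autonomous unpublished manuscript*

## Abstract

Empirical Bayes shrinkage has been extended to functional data by projecting the curves onto $K$ basis functions and imposing an independent component analysis (ICA) model on the coefficients. We determine what such an assumption can deliver for the whole curve. The Gaussian noise has known covariance. After it is standardized, the mean curves have centered independent components in an unknown orthonormal system, and have smoothness $s>0$ in the sense of a $q$th moment, $q\ge2$. In the standardized norm, the minimax regret is $n^{-\beta/(\beta+1)}$ up to logarithms, where $\beta=\min\{2s,\,sq/2,\,q\}$. For $s<2$, the rate suggested by estimating a $K\times K$ unmixing matrix is therefore optimal with two moments. It improves with each further moment up to the fourth, and then stops improving. One estimator, defined by exhaustive search, attains these rates without knowing $s$ or $q$. The same exponent holds in integrated squared error when $q\ge4$ or $s\ge2$. If the components need not be orthogonal, the minimax regret is at least a negative power of $\log n$.

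**Keywords—** Tweedie's Formula, Minimax Lower Bound, Independent Component Analysis, Functional Data Analysis

## 1 Introduction

Many studies record one noisy curve for each of a large number of units. Pooling the curves tells us what a typical signal looks like, and this can be used to denoise each of them. Motivated by light curves from exoplanet surveys, Derenski, Fan, James and Xu (2022) developed this idea into a method called Functional Empirical Bayes (FEmBa). In this paper we ask how far the guarantees for such a method can be improved.

The scalar problem is well understood. Let $Y_i\mid\mu_i\sim N(\mu_i,1)$, with the $\mu_i$ drawn from an unknown prior. Tweedie's formula (Robbins, 1956) expresses the posterior mean through the score function of $Y_i$. The excess risk over the posterior mean, called the regret, is nearly of order $1/n$ for light-tailed priors (Jiang and Zhang, 2009; Polyanskiy and Wu, 2021; Chen and Wu, 2026). This extends to any fixed dimension $d$ (Saha and Guntuboyina, 2020). With only a bounded $q$th moment, the minimax regret is of order $n^{-q/(q+d)}$ (Liu, 2026; see also Shen and Wu, 2022). That exponent vanishes as $d$ grows, which suggests that curves need further structure.

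FEmBa obtains this structure from an ICA model for $K$ basis coefficients. For sub-Weibull components with $m$-smooth scores, and under an identifiability condition, its error is bounded by $(K^{3+1/m}/n)^{2m/(2m+3)}$ up to logarithms. The benchmark is the posterior mean given the $K$ coefficients. Remark 4 of Derenski et al. (2022) leaves the optimal rate open, and argues that a factor $K^2$ cannot be avoided because the unmixing matrix must be estimated.

For whole curves, $K$ is a tuning parameter. Discarding the remaining coefficients costs $K^{-2s}$ for curves of smoothness $s$. Balancing this against $K^2/n$ suggests that $n^{-s/(s+1)}$ is the limit. We compare estimators with the posterior mean given the entire curve, and find the rates in Table 1.

| Range | Minimax regret | What is hard to learn |
|---|---|---|
| $q\le4,\ s\le2$ | $n^{-sq/(sq+2)}$ | the directions of many rarely active components |
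| $q\ge\max(4,2s)$ | $n^{-2s/(2s+1)}$ | the direction of one component |
| $q\le2s,\ s\ge2$ | $n^{-q/(q+1)}$ | the tail of one component |

*Table 1: Minimax regret in the standardized norm, up to logarithms, under Conditions 1 and 2 with $q\ge2$ and fixed signal size.*

For $s<2$, the suggested limit is correct at $q=2$ and can be beaten at every $q>2$. With four moments, infinitely many unknown directions cost no more than one, up to logarithms. We also obtain the dependence on the signal size. Finally, we show that without the ICA condition no polynomial rate is possible for any finite $q$.

Earlier work on nonparametric ICA concerns the unmixing matrix or the density of a finite-dimensional vector (Samarov and Tsybakov, 2004; Chen and Bickel, 2006; Lepski and Rebelles, 2020; Auddy and Yuan, 2023). We assume no identifiability and do not try to recover the components. Like FEmBa, our estimator minimizes the score matching criterion of Hyvärinen (2005), which here is the unbiased risk estimate of Stein (1981). Ghosh et al. (2025) study this criterion for empirical Bayes estimation, and Bellec and Zhang (2021) study it for selection among nonlinear estimators. Our main tool is an oracle inequality for it that is free of the dimension and needs only two moments of the prior.

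Section 2 describes the model and the estimator. Section 3 states the lower and upper bounds. The proofs are in the supplementary material that follows the references.

## 2 Model

We observe independent curves
$$X_i(t)=m_{*i}(t)+g_i(t),\qquad i=1,\dots,n.$$
The mean curves $m_{*i}$ are drawn from an unknown prior. The $g_i$ are centered Gaussian processes, independent of the mean curves, with known covariance $\Gamma$.

### 2.1 Standardizing the Noise

Suppose $\Gamma$ has eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$ and a complete set of eigenfunctions $s_1,s_2,\dots$. Put $Y_{ij}=\lambda_j^{-1/2}\int X_is_j$ and $\mu_{ij}=\lambda_j^{-1/2}\int m_{*i}s_j$. Then
$$Y_i=\mu_i+\epsilon_i,\qquad \mu_i\sim\pi,\qquad \epsilon_{ij}\overset{iid}{\sim}N(0,1).\tag{1}$$
Taking all $\lambda_j=1$ gives the white noise model.

We write $|x|$ for the Euclidean norm of a sequence, $e_j$ for the $j$th coordinate vector, and $x_{\ge J}$ for the projection of $x$ onto the coordinates $j\ge J$. The projections $x_{>J}$ and $x_{\le J}$ are defined in the same way. A generic draw from (1) is $(\mu,Y)$, and $\ell=\log n$.

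### 2.2 Regret for Whole Curves

The oracle rule is $\delta_\pi(Y)=\mathbb E[\mu\mid Y]$. The regret of estimators $\hat\mu_i=\hat\mu_i(Y_1,\dots,Y_n)$ is
$$\mathrm{Reg}(\hat\mu,\pi)=\frac1n\sum_{i=1}^n\mathbb E|\hat\mu_i-\delta_\pi(Y_i)|^2=\frac1n\sum_{i=1}^n\mathbb E|\hat\mu_i-\mu_i|^2-\mathbb E|\delta_\pi(Y)-\mu|^2.\tag{2}$$
For a class $\mathcal P$ of priors, let $\mathcal R_n(\mathcal P)=\inf_{\hat\mu}\sup_{\pi\in\mathcal P}\mathrm{Reg}(\hat\mu,\pi)$. By symmetry, this is also the minimax regret for a new curve given $n-1$ training curves.

Define $\mathcal R_n^\Gamma$ in the same way with the loss $\sum_j\lambda_jx_j^2$, which is integrated squared error for the original curves. Define $\mathcal R_n^{(1)}$ with the loss $x_1^2$. Then
$$\lambda_1\mathcal R_n^{(1)}\le\mathcal R_n^\Gamma\le\lambda_1\mathcal R_n.\tag{3}$$

### 2.3 An ICA Assumption for Whole Curves

**Condition 1.** *We have $\mu=\sum_k\xi_k\varphi_k$, where $(\varphi_k)$ is a finite or countable orthonormal system and the $\xi_k$ are independent with mean zero. The system and the laws of the $\xi_k$ are unknown.*

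This is the infinite-dimensional form of model (27) of Derenski et al. (2022), in which one matrix unmixes both signal and noise. It is a special case of their general ICA condition, which constrains only the observed coefficients.

Let $Z_k=\langle\varphi_k,Y\rangle$. The pairs $(\xi_k,Z_k)$ are independent, and
$$\delta_\pi(Y)=\sum_k\varphi_kh_k(Z_k),\qquad h_k(Z_k)=\mathbb E[\xi_k\mid Z_k].\tag{4}$$

### 2.4 Curve Estimation via Penalized Risk Minimization

We search over rules of the form (4), and let each direction use its own number of basis functions.

Let $\phi$ be the standard normal density and $\rho=e^{-\ell^2/4}$. For a measure $G$ on $\mathbb R$ of mass at most one, define the regularized Tweedie rule
$$h_G(x)=x+\frac{f_G'(x)}{f_G(x)+\rho},\qquad f_G=\phi*G.$$
For each integer $1\le A\le n$, Lemma 4 constructs a finite set $\mathcal H_A$ of these rules, with $G$ supported on $[-A,A]$.

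A *candidate* is a list of at most $n$ quadruples $(J_k,A_k,b_k,\tilde h_k)$ with the following properties:

- $J_k,A_k\in\{1,\dots,n\}$ and $\tilde h_k\in\mathcal H_{A_k}$;
- $b_k\in(n^{-4}\mathbb Z)^n$ vanishes beyond coordinate $J_k$;
- the matrix $B$ with columns $b_k$ satisfies $\|B\|_{op}\le\ell$.

We identify a candidate with its rule, which uses only the first $n$ coordinates, and define its size:
$$\delta(y)=\sum_kb_k\tilde h_k(\langle b_k,y\rangle),\qquad\mathrm{size}(\delta)=\sum_k(J_k+A_k).$$
The empirical risk is
$$\hat F(\delta)=\sum_{i=1}^n\big\{|\delta(Y_i)|^2-2\langle\delta(Y_i),Y_i\rangle+2\,\mathrm{div}\,\delta(Y_i)\big\}.$$
Our estimator is
$$\hat\mu_i=\hat\delta(Y_i),\qquad\hat\delta\in\operatorname*{argmin}_\delta\big\{\hat F(\delta)+\ell^{22}\,\mathrm{size}(\delta)\big\}.\tag{5}$$
Its purpose is to show that the lower bounds are sharp. We have not optimized the logarithms, and we do not claim that (5) can be computed efficiently.

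## 3 Minimax properties

### 3.1 Assumptions

Fix $s>0$ and $q\ge2$, and let $R\ge1$.

**Condition 2.** *We have $\mathbb E\mu=0$ and $(\mathbb E|\mu_{\ge J}|^q)^{1/q}\le RJ^{-s}$ for every integer $J\ge1$.*

Here $R$ is the size of the signal relative to the noise, and $s$ measures how much smoother the signal is. For example, if $\lambda_j\asymp j^{-2}$, as for Brownian noise, a bounded $q$th moment of $\{\sum_jj^{2s+2}(\int m_{*i}s_j)^2\}^{1/2}$ gives the required decay.

Let $\mathcal P(s,q,R)$ be the priors that satisfy Condition 2, and let $\mathcal P_{ICA}(s,q,R)$ be those that also satisfy Condition 1. Put $\bar q=\min(q,4)$ and
$$r_1=\Big(\frac{R^{2/s}}n\Big)^{\frac{s\bar q}{s\bar q+2}},\qquad r_2=\Big(\frac Rn\Big)^{\frac q{q+1}},\qquad r=\max(r_1,r_2).$$
The range $n\ge\max(R,R^{2/s})$ is exactly the range in which $r\le1$.

Unless stated otherwise, $c$, $C$ and $n_0$ are positive constants that depend only on $(s,q)$.

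### 3.2 Main Results

**Theorem 1.** *If $n\ge\max(n_0,R,R^{2/s})$, then*
$$\mathcal R_n(\mathcal P_{ICA}(s,q,R))\ge c\,\ell^{-q/2}\,r,\tag{6}$$
$$\mathcal R_n^{(1)}(\mathcal P_{ICA}(s,q,R))\ge c\max\big\{n^{-\frac{2s}{2s+1}},\ \ell^{-1/2}r_2\big\}.\tag{7}$$

The next result matches (6) with an estimator that does not depend on $(s,q,R)$.

**Theorem 2.** *There is an absolute constant $a$ such that, if $n\ge\max(n_0,R,R^{2/s})$, the estimator (5) satisfies*
$$\sup_{\pi\in\mathcal P_{ICA}(s,q,R)}\mathrm{Reg}(\hat\mu,\pi)\le C\ell^a\,r.$$

Combining the two theorems with (3) gives the following.

**Corollary 1.** *Fix $(s,q,R)$ and $\Gamma$, and let $\beta=\min\{2s,sq/2,q\}$. Up to powers of $\log n$, $\mathcal R_n(\mathcal P_{ICA}(s,q,R))$ is of order $n^{-\beta/(\beta+1)}$. The same holds for $\mathcal R_n^\Gamma$ if $q\ge4$ or $s\ge2$.*

These polynomial rates depend on Condition 1, including its requirement of orthogonality.

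**Theorem 3.** *For all $R\ge1$ and $n\ge n_0$,*
$$\mathcal R_n^{(1)}(\mathcal P(s,q,R))\ge c\min\big\{1,\ R^q(\log n)^{-q(s+1/2)}\big\}.$$
*The bound holds even over the subclass in which $\mu=\sum_k\xi_kx_k$, with independent centered $\xi_k$ and linearly independent vectors $x_k$.*

**Remark 1.** A rule with values in the span of $e_1,\dots,e_K$ has worst-case regret at least $cK^{-2s}$. To see this, take $\mu=\pm\frac12(\sqrt{1-\eta^2}\,e_1+\eta e_{K+1})$ with $\eta=(K+1)^{-s}$. Adding this bias to the FEmBa bound gives at best $n^{-2s/(2s+3)}$, even if the constants in that bound do not deteriorate with $K$. Under Conditions 1 and 2 with enough moments, the optimal exponent is $2s/(2s+1)$.

**Remark 2.** In the FEmBa bound, the sub-Weibull index $\alpha$ affects only logarithms. For whole curves this is a benefit of the ICA structure. Replace the moment bound in Condition 2 by $\mathbb P(J^s|\mu_{\ge J}|>t)\le2e^{-t^\alpha}$ for all $J$ and $t$. Under Condition 1, Theorem 2 with $q=\max(4,2s)$ gives $n^{-2s/(2s+1)}$ up to logarithms for every $\alpha>0$. Without Condition 1, if $\alpha<2/(2s+1)$, the minimax regret is at least $c\exp\{-C(\log n)^{\alpha(s+1/2)}\}$ for large $n$. This decays more slowly than every power of $n$. The proof is in Section S1.4.

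**Remark 3.** Our classes allow many Gaussian directions, and the lower bounds use them. The results therefore do not address the finite-dimensional problem in which the identifiability constant $\kappa$ of Derenski et al. (2022) is bounded below. Also, for $q<4$ and $s<2$, our bounds on $\mathcal R_n^\Gamma$ do not match when $\lambda_j\to0$. We leave that exponent open.

#### 3.2.1 Proof sketch

A weak, nearly Gaussian component of variance $\sigma^2$ contributes only about $\sigma^4$ to $\mathbb E|\delta_\pi(Y)|^2$, because the oracle shrinks it almost to zero. A rare but large component contributes its full variance. A bound that covers both cases is $\mathbb E|\xi_k|^{\bar q}$.

Take $R=1$. Discarding all but $K$ components then costs $K^{-s\bar q}$. We describe the $k$th remaining direction with about $K^2/k$ basis functions, so the total number of coefficients is still about $K^2$. The resulting error from components with index near $k$ is $k^{s(4-\bar q)}K^{-4s}$. This is largest at $k=K$ when $q<4$, and is constant in $k$ when $q\ge4$. Balancing against $K^2/n$ gives $r_1$.

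The lower bound uses rare components that are just large enough for the oracle to detect, and hides their directions.

---

# Supplementary material

Throughout, $n\ge n_0$. We write $x\lesssim y$ if $x\le C\ell^ay$ for an absolute constant $a$. For Theorems 1 and 2, put $K_0=R^{1/s}$ and define the real number $K$ by
$$K^2/n=(RK^{-s})^{\bar q}.\tag{S1}$$
Both sides equal $r_1$, and $1\le K_0\le K\le\sqrt n$. Lemmas 2 to 6 are stated and proved in Section S3.

## S1 Proofs of the Lower Bounds

In each construction we bound the term $i=1$ of (2), averaged over a random choice of $\pi$. The same bound applies to every other $i$.

### S1.1 Many rare components

We prove that $\mathcal R_n\ge c\ell^{-q/2}r_1$.

**Construction.** Choose
$$(J,D)=\begin{cases}(\lceil K\rceil,\ 64\lceil K\rceil),&q\le4,\\ (\lceil K_0\rceil,\ 64\lceil K^2/K_0\rceil),&q>4.\end{cases}$$
Let $p_0=(RJ^{-s})^q\le1$. In both cases $D\ge64J$, and (S1) gives
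$$c\,r_1\le p_0(J/D)^{2s}\le r_1\le DJ/n.\tag{S2}$$
For a small constant $c_0$, put
$$A=4\sqrt\ell,\qquad p=c_0A^{-q}p_0,\qquad\eta=\frac{(J/D)^s}{8A}.$$
Let $\xi_1,\dots,\xi_J$ be independent. Each equals $A$ or $-A$ with probability $p/(2J)$ apiece, and is zero otherwise. Call a component *active* if it is nonzero.

Let $(\theta_1,\dots,\theta_J)$ be a uniformly random orthonormal frame in the span of $e_{J+1},\dots,e_{J+D}$. Given the frame, $\pi$ is the law of $\sum_k\xi_k\varphi_k$ with
$$\varphi_k=\sqrt{1-\eta^2}\,e_k+\eta\theta_k.$$

Condition 1 holds. If $N$ is the number of active components, then $|\mu|=A\sqrt N$, $|\mu_{>J}|=\eta A\sqrt N$ and $\mathbb EN^{q/2}\le Cp$. Hence
$$\sup_jj^s(\mathbb E|\mu_{\ge j}|^q)^{1/q}\le C\max(J^s,D^s\eta)Ap^{1/q}=Cc_0^{1/q}R.$$
So Condition 2 holds if $c_0$ is small.

**The oracle detects active components.** Write $p_1=p/J$. Since $p_0\ge c/n$ and $J\le2\sqrt n$, we have $p_1\ge n^{-2}$. Each $h_k$ equals the odd function
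$$h(z)=\frac{Ap_1\sinh(Az)}{p_1\cosh(Az)+(1-p_1)e^{A^2/2}}.$$
For $z\ge3A/4$ we have $p_1\cosh(Az)\ge e^{A^2/2}$, because $e^{A^2/4}=n^4$. Thus $h(z)\ge A/4$ for such $z$.

**The data do not reveal their directions.** With probability at least $p/2$, curve 1 has an active component. Condition on this event, and let $k$ be the first active index. Let $\mathcal F$ be generated by the data, all the $\xi_{ij}$, and the $\theta_j$ with $j\ne k$.

Draw $\theta_k'$ independently from the conditional law of $\theta_k$ given $\mathcal F$, and form $\varphi_k'$ from it. Put $Z=\langle\varphi_k,Y_1\rangle$ and $Z'=\langle\varphi_k',Y_1\rangle$. All terms of (4) except the $k$th are $\mathcal F$-measurable. So every estimator satisfies
$$\mathbb E\big[|\hat\mu_1-\delta_\pi(Y_1)|^2\mid\mathcal F\big]\ge\tfrac12\mathbb E\big[|\varphi_kh(Z)-\varphi_k'h(Z')|^2\mid\mathcal F\big].\tag{S3}$$

Given only the $\xi_{ij}$ and the other frame vectors, $\theta_k$ is uniform on the unit sphere of a space of dimension $D-J+1\ge D/2$. Its mutual information $I$ with the data is at most $\eta^2A^2N_k/2$, where $N_k$ counts the curves in which component $k$ is active. We have $\mathbb EN_k\le1+np/J$, so (S2) gives $\mathbb EI\le(1+D)/128\le D/64$. By Lemma 2,
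$$\mathbb P(\langle\theta_k,\theta_k'\rangle>1/2)\le16(1/64+1/D)\le1/2.$$

Both $Z-\xi_{1k}$ and $Z'-\xi_{1k}$ are standard normal. Therefore, with probability at least $1/4$, we have both $|\theta_k-\theta_k'|\ge1$ and $h(Z)h(Z')\ge A^2/16$. For unit vectors $\varphi,\varphi'$ and scalars $x,x'$,
$$|x\varphi-x'\varphi'|^2=(x-x')^2+xx'|\varphi-\varphi'|^2.$$
Substituting in (S3) and removing the conditioning, the average regret is at least
$$c\,pA^2\eta^2\ge cA^{-q}p_0(J/D)^{2s}\ge c\,\ell^{-q/2}r_1.$$

### S1.2 One unknown direction

We prove that $\mathcal R_n^{(1)}\ge cn^{-2s/(2s+1)}$. Let $D=\lceil n^{1/(2s+1)}\rceil\ge32$ and $\eta=(D+1)^{-s}/2$. Let $\theta$ be uniform on the unit sphere in coordinates $2,\dots,D+1$. Take $\mu=\pm\varphi/2$ with equal probability, where $\varphi=\sqrt{1-\eta^2}\,e_1+\eta\theta$. Conditions 1 and 2 hold.

The first coordinate of the oracle is
$$g_\theta(y)=\tfrac12\sqrt{1-\eta^2}\,\tanh(\langle\varphi,y\rangle/2).$$
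Write $\hat\mu_{11}=\hat g(Y_1)$, where the function $\hat g$ depends on the other curves. The density of $Y_1$ with respect to the noise law $\gamma$ is $e^{-1/8}\cosh(\langle\varphi,y\rangle/2)\ge e^{-1/8}$. So the regret is at least $e^{-1/8}\mathbb E\int(\hat g-g_\theta)^2d\gamma$.

Gaussian integration by parts gives $\int g_\theta(y)(y_2,\dots,y_{D+1})\,d\gamma=c_\eta\eta\theta$, with $c_\eta$ bounded below by an absolute constant. By Bessel's inequality, the regret is at least $c\eta^2\mathbb E|\hat\theta-\theta|^2$ for some estimator $\hat\theta$.

The mutual information between $\theta$ and the data is at most $n\eta^2/8\le D/32$. Apply Lemma 2 to the direction of $\hat\theta$. With probability at least $1/2$, its inner product with $\theta$ is at most $1/2$, and then $|\hat\theta-\theta|^2\ge3/4$. The regret is thus at least $c\eta^2\ge cn^{-2s/(2s+1)}$.

### S1.3 Atoms that are seen only once

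Separated sites with unknown local perturbations are a standard device; Liu (2026) uses them to obtain $r_2$ in the scalar problem. We need the following centered version.

**Lemma 1.** *Let $1\le M\le n$ and $p=M/n$. Let $u_1,\dots,u_M$ be finitely supported sequences, and put $x_z=u_z+\omega_ze_1$ for $\omega\in\{\pm1\}^M$. Suppose that, for every $\omega$, the $2M+1$ points $0,\pm x_1,\dots,\pm x_M$ are at mutual distance at least $\sqrt{32\ell}$.*

*Let $\pi_\omega$ be the law of $\sum_z\xi_zx_z$, where $\xi_z\in\{0,\pm1\}$ and $\mathbb P(\xi_z=1)=\mathbb P(\xi_z=-1)=1/(2n)$. Then $\mathcal R_n^{(1)}(\{\pi_\omega\})\ge cp$ in each of the following cases:*

*(i) at most one $\xi_z$ is nonzero;*

*(ii) the $\xi_z$ are independent, every $u_z$ has first coordinate zero, and $p$ is less than a small absolute constant.*

*Proof.* Take $\omega$ uniform and use the second expression in (2).

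With probability at least $p/e^2$, exactly one index $z$ is active in curve 1, and that index is active in no other curve. On this event, reveal all the $\xi$'s and all coordinates of $\omega$ except $\omega_z$. The data then depend on $\omega_z$ only through $Y_{11}$. Estimating $\mu_{11}$ amounts to estimating a random sign from one observation with standard normal noise. So every estimator has average risk at least $c_1p$, with $c_1$ absolute.

The oracle does at least as well as the rule that returns the nearest of $0,\pm x_1,\dots,\pm x_M$, using the finitely many relevant coordinates. If the truth is one of these points, say $x$, this rule returns $x'$ with probability at most $e^{-|x-x'|^2/8}$. Its risk is then at most
$$2M\sup_{t\ge32\ell}te^{-t/8}=64\ell n^{-3}p.$$
In case (ii), the number $N$ of active indices may exceed one. This adds at most
$$\mathbb E(1+N)^2\mathbb 1_{N\ge2}\le5\,\mathbb EN(N-1)\le5p^2$$
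to the risk in the first coordinate. Subtracting these bounds from $c_1p$ proves the lemma. $\square$

*Proof of Theorem 1.* Let $\Delta=\sqrt{32\ell}$. Apply Lemma 1(i) with
$$u_z=z(\Delta+2)e_1,\qquad M=\Big\lfloor\big\{nR^q/(\Delta+3)^q\big\}^{1/(q+1)}\Big\rfloor.$$
Here $1\le M\le n$, since $1\le R\le n$. The prior has one centered component, and $(\mathbb E|\mu|^q)^{1/q}\le p^{1/q}M(\Delta+3)\le R$. Hence $\mathcal R_n^{(1)}\ge cM/n\ge c\ell^{-1/2}r_2$.

With Section S1.2 this proves (7). With Section S1.1 it proves (6). $\square$

### S1.4 Proof of Theorem 3 and Remark 2

Let $d=\lceil32\ell\rceil$. Two independent uniform sign vectors of length $d$ have absolute inner product above $d/2$ with probability at most $2e^{-d/8}$. By a union bound, there are $n$ sign vectors $u_z^\circ$, placed in coordinates $2,\dots,d+1$, such that the points $0,\pm u_z^\circ$ are at mutual distance at least $\sqrt d$.

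Put $u_z=u_z^\circ+(d+1+n)^{-s}e_{d+1+z}$. The separation is preserved, and the $x_z$ are linearly independent. In Lemma 1(ii) we have $\sup_JJ^s|\mu_{\ge J}|\le C\ell^{s+1/2}N$ and $\mathbb EN^q\le Cp$. So Condition 2 holds for
$$M=\big\lfloor c\,n\min\{1,R^q\ell^{-q(s+1/2)}\}\big\rfloor\ge1$$
with $c$ small. The lemma now gives Theorem 3.

For Remark 2, use Lemma 1(i) with the vectors $u_z^\circ$. Let $t_0=(d+1)^{s+1/2}$ and $M=\lfloor ne^{-t_0^\alpha}\rfloor$. Since $\alpha(s+1/2)<1$, we have $M\ge1$ for large $n$. Each variable $J^s|\mu_{\ge J}|$ is at most $t_0$ and is nonzero with probability at most $e^{-t_0^\alpha}$. So the tail condition holds, and the regret is at least $ce^{-t_0^\alpha}$. $\square$

## S2 Proof of Theorem 2

The theorem follows from an oracle inequality and an approximation result. We write $\|\nabla^j\delta\|_F$ for the Euclidean norm of the array of all $j$th partial derivatives.

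**Proposition 1.** *Let $1\le\Lambda\le n$. Let $\mathcal D$ be a finite family of smooth maps $\mathbb R^N\to\mathbb R^N$, applied to the first $N$ coordinates of $Y$. Suppose that every $\delta\in\mathcal D$ satisfies, for all $y,y'$ and $j\ge1$,*
$$\|\nabla\delta(y)\|_{op}\le\Lambda,\qquad\|\nabla\delta(y)-\nabla\delta(y')\|_F\le\Lambda|y-y'|,\qquad\|\nabla^j\delta(y)\|_F\le n\,j!\,\Lambda^j.\tag{S4}$$
*Let $\mathrm{len}(\delta)\ge0$ satisfy $\sum_\delta e^{-\mathrm{len}(\delta)}\le2$. Let $\hat\delta$ minimize $\hat F(\delta)+\tau\,\mathrm{len}(\delta)$, where $\tau\ge C_0\ell^2\Lambda^2$, and put $\hat\mu_i=\hat\delta(Y_i)$. Then, for every prior with $\mathbb E|\mu|^2<\infty$,*
$$\mathrm{Reg}(\hat\mu,\pi)\le C\min_{\delta\in\mathcal D}\Big\{\mathbb E|\delta(Y)-\delta_\pi(Y)|^2+\frac{\tau(1+\mathrm{len}(\delta))}n\Big\}.$$
*The constants $C_0$ and $C$ are absolute.*

**Proposition 2.** *Under the conditions of Theorem 2, every $\pi\in\mathcal P_{ICA}(s,q,R)$ admits a candidate $\delta$ with $\mathbb E|\delta(Y)-\delta_\pi(Y)|^2\lesssim r$ and $\mathrm{size}(\delta)\lesssim nr$.*

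*Proof of Theorem 2.* A candidate has $\nabla\delta=B\,\mathrm{diag}(\tilde h_k')B^\top$, and more generally $\nabla^j\delta=\sum_k\tilde h_k^{(j)}b_k^{\otimes(j+1)}$. By Lemma 4(a) and $\|B\|_{op}\le\ell$, the three left sides in (S4) are at most $C\ell^4$, $C\ell^6|y-y'|$ and $n\,j!\,(C\ell^4)^j$. So (S4) holds with $\Lambda=\ell^7$.

By Lemma 4(b), there are at most $e^{C\ell^4(J+A)}$ quadruples with given $(J,A)$. For $\mathrm{len}=\ell^5\,\mathrm{size}$, it follows that
$$\sum_\delta e^{-\mathrm{len}(\delta)}\le\sum_{k\ge0}\Big(\sum_{J,A\ge1}e^{-J-A}\Big)^k\le2.$$
Apply Proposition 1 with $\tau=\ell^{17}$, and then Proposition 2, noting that $r\ge1/n$. $\square$

### S2.1 Proof of Proposition 1

The weighted union bound below follows Barron et al. (1999). The first step uses a change of variables of the kind studied by Ramer (1974).

Let $f$ be the density of $Y_{\le N}$. By Tweedie's formula, $g(y)=y+\nabla\log f(y)$ is the conditional mean of $\mu_{\le N}$ given $Y_{\le N}=y$. Write $\|w\|_n^2=\sum_i|w(Y_i)|^2$.

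Fix $\delta_*\in\mathcal D$. For $\delta\in\mathcal D$, let $w=\delta-\delta_*$ and
$$S=\sum_i\big(\langle\nabla\log f,w\rangle+\mathrm{div}\,w\big)(Y_i),\qquad U=\|w\|_n^2,\qquad V=\sum_i\|\nabla w(Y_i)\|_F^2.$$
Expanding the squares gives
$$\hat F(\delta)-\hat F(\delta_*)=\|\delta-g\|_n^2-\|\delta_*-g\|_n^2+2S.\tag{S5}$$

**Bounding $S$.** Let $0<t\le1/(4\Lambda)$. Since $\|t\nabla w\|_{op}\le1/2$, the map $y\mapsto y-tw(y)$ is a diffeomorphism of $\mathbb R^N$. Hence
$$\int f(y-tw(y))\det(I-t\nabla w(y))\,dy=1.$$
The function $\log f(y)+|y|^2/2$ is convex, being the logarithm of a Laplace transform. Therefore
$$\log f(y-tw)\ge\log f(y)-t\langle\nabla\log f(y),w\rangle-t^2|w|^2/2.$$
The power series of the logarithm, with $|\mathrm{tr}\,H^k|\le\|H\|_F^2\|H\|_{op}^{k-2}$ for $k\ge2$, gives
$$\log\det(I-t\nabla w)\ge-t\,\mathrm{div}\,w-t^2\|\nabla w\|_F^2.$$
By independence, $\mathbb E\exp\{-tS-t^2(U+V)\}\le1$. So for $z\ge0$, with probability at least $1-e^{-z}$,
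$$-S\le t(U+V)+z/t.\tag{S6}$$

**Bounding $V$ by $U$.** Condition on $\mu_1,\dots,\mu_n$, and let $\bar U$ and $\bar V$ be the conditional means of $U$ and $V$. Lemma 3 gives $\bar V\le Q\bar U+1$, where $Q=C\ell^2\Lambda^2$.

By (S4), $\sqrt U$ and $\sqrt V$ are $2\Lambda$-Lipschitz functions of the noise. An $L$-Lipschitz function of a standard Gaussian vector has variance at most $L^2$. It deviates from its mean in a given direction by more than $L\sqrt{2z}$ with probability at most $e^{-z}$ (Boucheron et al., 2013, Theorems 3.20 and 5.6). So with probability at least $1-2e^{-z}$,
$$V\le2\bar V+16\Lambda^2z,\qquad\bar U\le2U+16\Lambda^2z+4\Lambda^2.$$
These give $V\le4QU+CQ\Lambda^2(z+1)$. Taking $t=1/(40Q)$ in (S6), we obtain, with probability at least $1-3e^{-z}$,
$$-4S\le U/2+C_1Q(z+1).\tag{S7}$$

**Combining the bounds.** Use $z=\mathrm{len}(\delta)+x$. Then (S7) holds for all $\delta$ with probability at least $1-6e^{-x}$. At $\delta=\hat\delta$, the minimizing property and (S5) give
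$$U\le2\|\hat\delta-g\|_n^2+2\|\delta_*-g\|_n^2\le4\|\delta_*-g\|_n^2-4S+2\tau\{\mathrm{len}(\delta_*)-\mathrm{len}(\hat\delta)\}.$$
Choose $C_0$ so that $2\tau\ge C_1Q$. Then, on the same event,
$$\|\hat\delta-\delta_*\|_n^2\le8\|\delta_*-g\|_n^2+4\tau\{\mathrm{len}(\delta_*)+x+1\}.$$
Integrate this tail bound over $x$. By Jensen's inequality, $\mathbb E|\delta_*(Y)-g(Y)|^2\le\mathbb E|\delta_*(Y)-\delta_\pi(Y)|^2$. The triangle inequality through $\delta_*$ completes the proof. $\square$

### S2.2 Proof of Proposition 2

Order the components as in Lemma 6, and write $v_k=\mathbb E|\xi_k|^{\bar q}$. Lemmas 5 and 6, with (S1), give
$$\mathbb Eh_k(Z_k)^2\le Cv_k,\qquad\sum_{k>K}v_k\le Cr_1.\tag{S8}$$

Split the indices $k\le K$ into groups $G\le k<2G$, where $G=1,2,4,\dots$ and $G\le K$. There are at most $\ell$ groups. In the group that starts at $G$, put
$$J_k=\lceil K^2/G\rceil,\qquad A_k=\lceil nr/G\rceil,\qquad\psi_k=(\varphi_k)_{>J_k}.$$
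Then $K\le J_k\le n$ and $A_k\le n$. Also $\sum_{k\le K}(J_k+A_k)\le4\ell nr$, which is the required bound on the size.

**Bounds within a group.** In (S9) to (S12), sums run over one group, whose common values of $J_k$ and $A_k$ are $J$ and $A$. By Hölder's inequality and Lemma 6,
$$\begin{aligned}\sum v_k|\psi_k|^2&\le\Big(\sum v_k\Big)^{1-2/\bar q}\Big(\sum v_k|\psi_k|^{\bar q}\Big)^{2/\bar q}\\&\le C(RG^{-s})^{\bar q-2}(RJ^{-s})^2\le CR^{\bar q}G^{s(4-\bar q)}K^{-4s}\le Cr_1.\end{aligned}\tag{S9}$$
Since $\langle\psi_k,\mu\rangle=\langle\varphi_k,\mu_{>J}\rangle$, Bessel's inequality gives
$$\sum\mathbb E|\langle\psi_k,\mu\rangle|^{\bar q}\le\mathbb E|\mu_{>J}|^{\bar q}\le r_1.\tag{S10}$$
Since $J\ge K_0$, we also have
$$\mathbb E\langle\psi_k,\mu\rangle^2\le|\psi_k|^2R^2J^{-2s}\le|\psi_k|^2.\tag{S11}$$
Markov's inequality and Lemma 6 give
$$\sum\mathbb P(|\xi_k|>A)\le C\Big(\frac{RG^{1-s}}{nr}\Big)^q\le Cr.\tag{S12}$$
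For $s\ge1$, the last step uses $(R/n)^q\le r^{q+1}$. For $s<1$, it uses $G\le K$ and $nr\ge K^2$, which bound the ratio by $RK^{-s}\le1$.

By Lemma 4(b) and (S12), we may choose $\tilde h_k\in\mathcal H_{A_k}$ so that the errors $d_k=\mathbb E\{\tilde h_k(Z_k)-h_k(Z_k)\}^2$ satisfy
$$\sum_{k\le K}d_k\lesssim r.\tag{S13}$$

**The approximating rule.** Let $\mathcal K=\{k\le K:|\psi_k|\le\ell^{-3}\}$. For $k\in\mathcal K$, set
$$b_k=\frac{\varphi_k-\psi_k}{1-|\psi_k|^2},\qquad\Delta_k=b_k-\varphi_k,\qquad T_k=\langle\Delta_k,Y\rangle.$$
The normalization gives $\Delta_k\perp\varphi_k$, so $T_k$ is independent of $Z_k$. Also $|\Delta_k|^2=|\psi_k|^2/(1-|\psi_k|^2)\le2|\psi_k|^2$.

Within a group, the vectors $\varphi_k-\psi_k$ are the images of orthonormal vectors under one projection. Summing over groups gives $\|B\|_{op}^2\le2\ell$.

Let $\delta^\circ(y)=\sum_{k\in\mathcal K}b_k\tilde h_k(\langle b_k,y\rangle)$. Then $\delta^\circ(Y)-\delta_\pi(Y)=E_1+E_2+E_3-E_4$, where
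$$E_1=\sum_{k\in\mathcal K}b_k\{\tilde h_k(Z_k+T_k)-\tilde h_k(Z_k)\},\qquad E_2=\sum_{k\in\mathcal K}b_k\{\tilde h_k(Z_k)-h_k(Z_k)\},$$
$$E_3=\sum_{k\in\mathcal K}\Delta_kh_k(Z_k),\qquad E_4=\sum_{k\notin\mathcal K}\varphi_kh_k(Z_k).$$

**Bounding $E_2$, $E_3$ and $E_4$.** By (S13), $\mathbb E|E_2|^2\le2\ell\sum d_k\lesssim r$. The variables $h_k(Z_k)$ are independent and centered. Hence (S8) and (S9) give
$$\mathbb E|E_3|^2+\mathbb E|E_4|^2\le C\ell^6\sum_{k\le K}v_k|\psi_k|^2+C\sum_{k>K}v_k\lesssim r.$$

**Bounding $E_1$.** Write $T_k=T_k'+T_k''$. The noise part is $T_k''\sim N(0,|\Delta_k|^2)$, and the signal part is
$$T_k'=-\frac{\mathbb E[\langle\psi_k,\mu\rangle\mid\xi_j,\ j\ne k]}{1-|\psi_k|^2}.$$
By Jensen's inequality and (S11), $\mathbb ET_k^2\le C|\psi_k|^2$. If $|T_k|>1/\ell$, the larger of $|T_k'|$ and $|T_k''|$ exceeds $1/(2\ell)$. As $T_k''$ has variance at most $2\ell^{-6}$,
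$$\mathbb ET_k^2\mathbb 1_{|T_k|>1/\ell}\le C\ell^2\,\mathbb E|\langle\psi_k,\mu\rangle|^{\bar q}+n^{-5}.$$
Moreover $\mathbb E\tilde h_k(Z_k)^2\le Cv_k+2d_k$. Applying Lemma 4(c) conditionally on $T_k$, we obtain
$$\mathbb E|E_1|^2\lesssim\sum_{k\in\mathcal K}\Big\{|\psi_k|^2(v_k+d_k)+\mathbb E|\langle\psi_k,\mu\rangle|^{\bar q}+n^{-5}\Big\}\lesssim r$$
by (S9), (S10) and (S13).

**Rounding.** Round each entry of $B$ to the nearest point of $n^{-4}\mathbb Z$. This changes $B$ by at most $n^{-3}$ in Frobenius norm and produces a candidate $\delta$. By Lemma 4(a),
$$|\delta(Y)-\delta^\circ(Y)|\lesssim n^{-3}(|Y_{\le n}|+\sqrt n).$$
Since $\mathbb E|Y_{\le n}|^2\le R^2+n\le2n^2$, the additional squared error is $\lesssim n^{-4}$. $\square$

## S3 Technical lemmas

### S3.1 Fano's inequality on a sphere

The following is an instance of the continuum Fano inequality (Duchi and Wainwright, 2013).

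**Lemma 2.** *Let $\theta$ be uniform on the unit sphere of $\mathbb R^D$. Let $\hat\theta$ be a unit vector computed, possibly with randomization, from data whose mutual information with $\theta$ is $I$. Then $\mathbb P(\langle\theta,\hat\theta\rangle>1/2)\le8(I+1)/D$.*

*Proof.* Under the product of the marginal laws, the event has probability at most $e^{-D/8}$, by the bound on spherical caps in Ball (1997, Lemma 2.2). If its actual probability is $P$, the data processing inequality gives $I\ge PD/8-\log2$. $\square$

### S3.2 A bound on the first derivative

Controlling a first derivative by one of logarithmic order goes back, in this area, to Jiang and Zhang (2009). Chen and Wu (2026) and Yakovlev et al. (2025) give related weighted inequalities.

**Lemma 3.** *Let $1\le\Lambda\le n$. Let $w:\mathbb R^N\to\mathbb R^N$ be smooth, with $\|\nabla^jw\|_F\le2n\,j!\,\Lambda^j$ everywhere for all $j\ge1$. If $Y\sim N(x,I_N)$ for any $x$, then*
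$$\mathbb E\|\nabla w(Y)\|_F^2\le C\ell^2\Lambda^2\,\mathbb E|w(Y)|^2+n^{-6},$$
*where $C$ is absolute.*

*Proof.* Let $c_k$ be the squared norm of the degree $k$ part of the Hermite expansion of $w(x+\cdot)$. Then $\mathbb E|w(Y)|^2=\sum_kc_k$ and
$$\mathbb E\|\nabla^jw(Y)\|_F^2=\sum_kk(k-1)\cdots(k-j+1)c_k.$$
Take $j=\lceil10\ell\rceil+3$ and $Q=2ej^2\Lambda^2$. For $k>Q$, we have $(k-1)\cdots(k-j+1)\ge(Q/2)^{j-1}$. Using $j!\le j^{j-1}$,
$$\sum_{k>Q}kc_k\le4n^2(j!)^2\Lambda^{2j}(2/Q)^{j-1}\le4n^2\Lambda^2e^{1-j}\le n^{-6}.$$
The terms with $k\le Q$ contribute at most $Q\,\mathbb E|w(Y)|^2$. $\square$

### S3.3 Univariate rules

In this section $Z=\xi+\epsilon$, where $\mathbb E\xi^2<\infty$ and $\epsilon\sim N(0,1)$ is independent of $\xi$. We write $h(Z)=\mathbb E[\xi\mid Z]$. All constants are absolute.

**Lemma 4.** *(a) For every $G$, the function $u=f_G'/(f_G+\rho)$ satisfies $|u^{(j)}|\le(j+1)!\,(10\ell)^{j+1}$ for all $j\ge0$.*

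*(b) For each integer $1\le A\le n$ there is a set $\mathcal H_A$ of at most $e^{CA\ell^4}$ functions $h_G$ such that, for every law of $\xi$, some $\tilde h\in\mathcal H_A$ satisfies*
$$\mathbb E\{\tilde h(Z)-h(Z)\}^2\le C\ell^2\,\mathbb P(|\xi|>A)+n^{-5}.$$

*(c) For every $G$, every law of $\xi$ and every real $t$,*
$$\mathbb E\{h_G(Z+t)-h_G(Z)\}^2\lesssim t^2\big\{\mathbb Eh_G(Z)^2+n^{-5}+\mathbb 1_{|t|>1/\ell}\big\}.$$

*Proof.* (a) Let $\zeta$ be complex with $|\zeta|\le1/(10\ell)$. We have $\phi(v+\zeta)=\phi(v)e^{-v\zeta-\zeta^2/2}$. So $|\phi(v+\zeta)-\phi(v)|$ is at most $\phi(v)/2$ for $|v|\le\ell$, and at most $\rho/2$ for $|v|>\ell$. Integrating against $G$ gives
$$|f_G(x+\zeta)-f_G(x)|\le\{f_G(x)+\rho\}/2.$$
Thus $\zeta\mapsto\log[\{f_G(x+\zeta)+\rho\}/\{f_G(x)+\rho\}]$ is analytic and bounded by one on this disc. Cauchy's estimates give (a).

(b) We use moment matching, as in Ghosal and van der Vaart (2001). Split $[-A,A]$ into $2A$ unit intervals. On each one, expand $\phi(x-t)$ and $\phi'(x-t)$ in $t$ about the midpoint, keeping $j=\lceil\ell^2\rceil$ terms. Since $|\phi^{(k)}|\le\sqrt{k!}$, the remainders are at most $\rho^2/4$.

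Suppose that the $2Aj$ local moments of two measures agree to within $c\rho^2/A$. Then their mixture densities, and the derivatives of those densities, differ by at most $\rho^2$. The moments lie in $[-1,1]$. Form $\mathcal H_A$ by choosing one measure from each nonempty cell of a grid with this spacing. Its cardinality is at most $(CA/\rho^2)^{2Aj}\le e^{CA\ell^4}$.

Now let $G$ be the law of $\xi$ restricted to $[-A,A]$, and let $f=f_G$. Let $\tilde f$ and $\tilde h(x)=x+\tilde u(x)$ come from the representative of its cell. By (a),
$$|\tilde uf-f'|\le|\tilde u|(|f-\tilde f|+\rho)+|\tilde f'-f'|\le C\ell\rho.$$
By Jensen's inequality, it suffices to bound $\mathbb EW^2$ for
$$W=\tilde h(Z)-\mathbb E[\xi\mid Z,\mathbb 1_{|\xi|\le A}]=\tilde u(Z)+\mathbb E[\epsilon\mid Z,\mathbb 1_{|\xi|\le A}].$$
There are three events to consider.

- The event $\{|\xi|>A\}$ contributes at most $C\ell^2\,\mathbb P(|\xi|>A)$.
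- On $\{|\xi|\le A,\ f(Z)\ge\sqrt\rho\}$, we have $|W|=|\tilde u-f'/f|(Z)\le C\ell\sqrt\rho$.
- The remaining event has probability at most $2(A+\ell)\sqrt\rho+2e^{-\ell^2/2}$, and $\mathbb EW^4\le C\ell^4$.

By the Cauchy–Schwarz inequality, the last two contributions total less than $n^{-5}$.

(c) For $|t|>1/\ell$, use $|h_G'|\le C\ell^2$. For $|t|\le1/\ell$, we have $\phi(v-t)\le e\,\phi(v)$ whenever $|v|\le\ell$. Hence
$$\mathbb Eh_G'(Z+t)^2\le e\,\mathbb Eh_G'(Z)^2+C\ell^4\,\mathbb P(|\epsilon|>\ell-1).$$
Apply Lemma 3 conditionally on $\xi$, with $\Lambda=C\ell^2$. It shows that the right side is $\lesssim\mathbb Eh_G(Z)^2+n^{-5}$. Integrating $h_G'$ from $Z$ to $Z+t$ and using the Cauchy–Schwarz inequality gives (c). $\square$

**Lemma 5.** *If $\mathbb E\xi=0$ and $2\le\nu\le4$, then $\mathbb Eh(Z)^2\le C\,\mathbb E|\xi|^\nu$.*

*Proof.* Let $v=\mathbb E|\xi|^\nu$. If $v>1/2$, then $\mathbb Eh(Z)^2\le v^{2/\nu}\le2v$. So assume $v\le1/2$.

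Write $\xi=\xi'+\xi''$ with $\xi'=\xi\mathbb 1_{|\xi|\le1}$. Then
$$\mathbb E\xi''^2\le v,\qquad|\mathbb E\xi'|=|\mathbb E\xi''|\le v,\qquad(\mathbb E\xi'^2)^2\le\mathbb E\xi'^4\le v.$$
The first bound controls $\mathbb E[\xi''\mid Z]$.

For the other part, $\mathbb E[\xi'\mid Z=z]=H(z)/L(z)$, where $H(z)=\mathbb E\,\xi'e^{\xi z-\xi^2/2}$ and $L(z)=\mathbb E\,e^{\xi z-\xi^2/2}$. Since $\mathbb P(|\xi|\le1)\ge1/2$,
$$L(z)\ge\tfrac12e^{-|z|-1/2},\qquad|H(z)|\le|\mathbb E\xi'|+(|z|+1)e^{|z|}\,\mathbb E\xi'^2.$$
The density of $Z$ is $L\phi$. So the second moment of $\mathbb E[\xi'\mid Z]$ is $\int(H^2/L)\phi\le Cv$. $\square$

### S3.4 Moments of the components

**Lemma 6.** *Under Conditions 1 and 2, the components can be ordered so that, for all $2\le\nu\le q$ and all integers $J,G\ge1$,*
$$\sum_k\mathbb E|\xi_k|^\nu\,|(\varphi_k)_{\ge J}|^\nu\le(2RJ^{-s})^\nu,\qquad\sum_{k\ge G}\mathbb E|\xi_k|^\nu\le C(RG^{-s})^\nu.$$

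*Proof.* Let $x_k=\xi_k(\varphi_k)_{\ge J}$, and let $\sigma_k$ be independent random signs. For any finite set of indices,
$$\sum_k|x_k|^\nu\le\Big(\sum_k|x_k|^2\Big)^{\nu/2}\le\mathbb E_\sigma\Big|\sum_k\sigma_kx_k\Big|^\nu.$$
For fixed signs, the last sum is a difference of two partial sums of the $x_k$. Each partial sum is a conditional expectation of $\mu_{\ge J}$, so its $\nu$th moment is at most $(RJ^{-s})^\nu$. This proves the first inequality.

Let $j_k$ be the least $j$ with $|(\varphi_k)_{\le j}|^2>1/2$. By Bessel's inequality, $\sum_k|(\varphi_k)_{\le j}|^2\le j$. So fewer than $2j$ indices have $j_k\le j$. Order the components by increasing $j_k$, which gives $j_k>k/2$.

For $k\ge G$ and $J=\lceil G/2\rceil$, it follows that $|(\varphi_k)_{\ge J}|^2\ge1/2$. The second inequality now follows from the first. $\square$
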